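\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage,times,float}

\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}}
\newenvironment{proof}{\par{\bf Proof:}}{\qed\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\tO}{\tilde O}

\title{Life-Long Learning of Halfspaces under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
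\maketitle

\begin{abstract}
A life-long learner meets a long sequence of classification problems, and should need fewer examples for each one as it discovers what they have in common. For halfspaces in $\R^n$ whose normals lie in an unknown $k$-dimensional subspace, Balcan, Blum and Vempala reached $\tO(k/\epsilon)$ labeled examples per problem under isotropic log-concave distributions. They asked whether a streaming learner can do without the geometric properties of such distributions. We show that it can. Our algorithm allows each problem its own arbitrary distribution, never revisits earlier data, and uses $\tO(k/\epsilon)$ labeled examples on all but a bounded number of problems. That number and the time per problem are $\exp(\poly(k,\log(n/\gamma\epsilon)))$, where $\gamma$ is a margin attained by most examples. The result extends to shared ReLU networks of constant depth. For fixed $k$ and $\epsilon$ it gives polynomial time under centered log-concave distributions with arbitrary covariances. We also prove that, if Learning With Errors is subexponentially hard, then polynomial-time learners need a number of examples per problem that is superpolynomial in $k$ and $\log n$, even with noiseless labels and known Gaussian marginals. Under this assumption, for polylogarithmic $k$ and inverse polynomial margin, the complexity of distribution-free life-long learning is therefore quasi-polynomial and not polynomial.
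\end{abstract}

\section{Introduction}

The promise of life-long learning is that a representation discovered on early problems makes later problems cheap. Balcan, Blum and Vempala~\cite{BBV} gave a basic formulation. Binary classification problems over $\R^n$ arrive one at a time, each with its own data distribution. Every target is a halfspace, and all targets are combinations of the same $k\ll n$ unknown linear metafeatures. The learner must solve each problem to error $\epsilon$ and cannot return to its data afterwards. Knowing the metafeatures would reduce the cost of a problem from about $n/\epsilon$ examples to about $k/\epsilon$, and the goal is to approach this rate without knowing them.

The algorithm of~\cite{BBV} does so when every distribution is isotropic log-concave. Its analysis needs the disagreement between two halfspaces to be bounded above and below by multiples of the angle between them. An accurate hypothesis is then close to its target, and a few such hypotheses approximately span the hidden subspace. The first open problem of~\cite{BBV} asks whether these properties can be dropped in the streaming model. Without them, even a perfect classifier may be nearly orthogonal to its target. All it tells us is that the subspace meets a certain convex cone, which is a nonconvex constraint on the subspace. The only general method we know of in earlier work is exhaustive search over subspaces.

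In Section~\ref{se:alg} we give a streaming algorithm for arbitrary distributions. The distributions may change from problem to problem and may depend on the targets, and the targets need not be random or diverse. The algorithm uses $\tO(k/\epsilon)$ labeled examples on every problem, except for a bounded number that it learns from scratch. If all but a small fraction of each distribution has margin $\gamma$, then both that number and the time per problem are $\exp(\poly(k,\log(n/\gamma\epsilon)))$. Since the margin enters only through its logarithm, the bound is quasi-polynomial for polylogarithmic $k$ even when $\gamma=1/\poly(n)$, a margin too small to lower the sample complexity of a single problem. This covers halfspaces with polynomially bounded integer weights under all distributions on the Boolean cube, and all halfspaces under all smoothed distributions. Given unlabeled data, the algorithm can output ordinary halfspaces.

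The algorithm never estimates the subspace. Its internal representation is a rule that, given a few unlabeled points, names one labeling of them that no target produces. Such a labeling exists because any $k+1$ points become linearly dependent under the metafeatures. Using the coefficients of this dependency, we reduce the learning of the rule to the online learning of a \emph{single} halfspace in a larger space, which is a convex problem. In Section~\ref{se:app} we apply the result to log-concave distributions that are not isotropic, and in Section~\ref{se:relu} to metafeatures computed by several layers of ReLU units.

Our algorithm saves examples only over long sequences of problems. Section~\ref{se:hard} shows that a superpolynomial cost is unavoidable. Assuming that Learning With Errors (LWE) is subexponentially hard, a polynomial-time learner needs $2^{\log^{\sigma}n}$ examples per problem for a constant $\sigma>0$, although $k$ is polylogarithmic. This holds for improper learners that have all problems available at once and know all the marginals. It holds on the Boolean cube with margin $1/n$, and also for Gaussian marginals. In particular, the word ``isotropic'' cannot be removed from the polynomial-time result of~\cite{BBV}.

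\subsection{Related Work}

Cao, Liu and Vempala~\cite{CLV} improve the sample complexity of~\cite{BBV} to $\tO(nk^{1.5}/\epsilon+km/\epsilon)$ under the same two-sided relation between error and angle. They treat nonlinear metafeatures given a learner for a single problem. Wang, Zhang and Vinayak~\cite{WZV} handle general function classes, using a common marginal, stored data, and an oracle for multi-task empirical risk minimization. In the batch setting, following Baxter~\cite{Baxter}, Aliakbarpour et al.~\cite{ABB} show that $O((n+m)k)$ examples suffice for constant average error under arbitrary distributions if computation is free. The standard analyses of linear representation learning for regression assume well-conditioned or comparable covariances~\cite{DHK,TJJ}. Bairaktari et al.~\cite{BBT} give a polynomial-time distribution-free algorithm when the metafeatures are $k$ of the input coordinates, with sample size polynomial in $1/\gamma$. They also prove hardness for a different concept class.

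Our algorithm borrows several ideas. Small certificates of non-realizability are used for statistical purposes in~\cite{ABB}, and the minors of an unknown subspace appear in the theory of matrix completion~\cite{Tsakiris}. Learning a forbidden-pattern rule online, and then treating it as a VC class, comes from Bousquet et al.~\cite{BHM}. We use Newman's rational approximation~\cite{Newman} in the manner of~\cite{BRS,KSer}, and the ellipsoid method as an online learner as in~\cite{MT}. Averaging examples to gain robustness appears in~\cite{BFKV}.

Our lower bound takes a decryption function as the target, as in~\cite{KShe}. It replaces that function by a low-degree polynomial that is correct on typical inputs, as in the hardness results for noisy halfspaces~\cite{Daniely,DKMR,Tiegel}; see also~\cite{AW}. Those results need label noise. We remove the noise by absorbing the rare errors into a few extra metafeatures, a step suggested by the low-rank correction of sparse errors in~\cite{JLS}.

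\section{Preliminaries}

There are $m$ problems. Problem $i$ has a distribution $D_i$ over $\R^n$ and a target $a_i$, with $a_i\cdot x\ne0$ almost surely. The label of $x$ is $y=\sign(a_i\cdot x)$, and we call $|a_i\cdot x|$ its \emph{score}. All targets lie in a fixed unknown subspace $V$ of dimension $k$. For problem $i$ the learner draws independent examples and outputs a hypothesis $h_i$, whose error is $\err(h_i)=\Pr_{x\sim D_i}[h_i(x)\ne y]$.

We assume $n\ge2$. Logarithms are to base $2$, and $\tO$ hides factors polylogarithmic in $n,m,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. Finding a halfspace consistent with a sample is a linear program. We count it as a polynomial-time operation, suppressing the dependence on the bit length of the examples.

Our bounds depend on a problem only through the distribution of its score and a precision parameter.

\begin{definition}\label{def:reg}
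Let $R\ge1$ and let $b\ge1$ be an integer. The problems are \emph{$(R,\eta)$-regular with precision $b$} if the targets can be scaled so that, for every $i$, we have $\|a_i\|\le2^b$, $\|x\|\le2^b$ almost surely, and
\[
\Pr_{x\sim D_i}\big[\,|a_i\cdot x|<1\,\big]\le\eta,\qquad
\E_{x\sim D_i}\exp\big(|a_i\cdot x|/R\big)\le e .
\]
\end{definition}

For any distributions and any $\eta>0$, this holds for some $R$ and $b$ once the examples are normalized (see Corollary~\ref{cor:margin}).

We use two standard facts. A set of labelings of $u\ge d$ points that shatters no $d$ of them has size at most $(eu/d)^d$~\cite{Sauer}. With probability $1-\delta$, every halfspace consistent with $O((n\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ random examples has error at most $\epsilon$~\cite{BEHW}.

We also need an online learner for one halfspace. Suppose $\Omega^*\in\Z^N$ is hidden, with $\|\Omega^*\|_\infty\le2^B$. A \emph{cut} for a vector $\Omega$ is a vector $f\in\Z^N$ with $\|f\|_\infty\le2^B$ and $\Omega\cdot f\le0<\Omega^*\cdot f$.

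\begin{lemma}[cf.~\cite{MT}]\label{lem:ell}
There is a procedure that maintains a rational vector $\Omega$, updates it whenever it is given a cut, and can be given at most $M=O(N^2(B+\log N))$ cuts. Its memory and its time per update are $\poly(N,B)$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the center in the central-cut ellipsoid method, started from the ball of radius $2^{B+1}\sqrt N$. Every cut has $\Omega^*\cdot f\ge1$. Hence $\Omega'\cdot f>0\ge\Omega\cdot f$ for all $\Omega'$ in the cube of half-width $2^{-B}/(2N)$ around $\Omega^*$, and this cube stays in the ellipsoid. With $\poly(N,B)$ bits of precision, each step multiplies the volume by at most $e^{-1/(5N)}$~\cite[Section~3.2]{GLS}. Comparing volumes gives the bound.
\end{proof}

\section{Life-long Learning under Arbitrary Distributions}\label{se:alg}

The algorithm has the same outline as that of~\cite{BBV}. It first tries to solve a problem cheaply with its current representation. If this fails, it learns the problem from scratch and improves the representation. The representation is now the vector $\Omega$ of Lemma~\ref{lem:ell}. We must arrange that \emph{every} $\Omega$, correct or not, restricts the labelings of a sample to a short list, and that a failure of this list produces a cut.

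We begin with $k+1$ examples whose scores all lie in an interval $[1,\Lambda]$, where $\Lambda\ge2$. Their images under the metafeatures satisfy a linear dependency. After multiplication by the labels, its coefficients must include a sizable one of each sign. The dependency given by Cramer's rule can vanish on degenerate points, so we round the points and perturb them.

Let $\nu=2b+\lceil\log(10n^2)\rceil$, and let $\bar x$ be $2^\nu x$ rounded to the nearest integer vector. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\R^k$, and let $\mathbf e_0=0$. For a tuple $X=(x_0,\dots,x_k)$ and a $k\times n$ matrix $U$, define
\[
w_j=2U\bar x_j+\mathbf e_j,\qquad
\omega_j(U;X)=(-1)^j\det(w_0,\dots,w_{j-1},w_{j+1},\dots,w_k)\qquad(0\le j\le k).
\]
We only consider tuples with $\|x_j\|\le2^{b+1}$ for all $j$. For $y\in\{\pm1\}^{k+1}$, call $(X,y)$ \emph{valid} if some $a\in V$ with $\|a\|\le2^b$ satisfies $1\le y_j\,(a\cdot x_j)\le\Lambda$ for all $j$.

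\begin{lemma}\label{lem:dep}
There is an integer matrix $U^*$ with entries of magnitude at most $2^\nu$ such that, for every valid $(X,y)$, the vector $\omega=\omega(U^*;X)$ is nonzero and
\[
\max_j y_j\omega_j\ge\frac{\|\omega\|}{4\Lambda(k+1)},\qquad
\min_j y_j\omega_j\le-\frac{\|\omega\|}{4\Lambda(k+1)}.
\]
\end{lemma}
\begin{proof}
Let the rows of $W$ be an orthonormal basis of $V$, and let $U^*$ be $2^\nu W$ rounded entrywise. The matrix $(w_1,\dots,w_k)$ is congruent to the identity modulo $2$. So $\omega_0$ is odd and $\omega\ne0$. By Cramer's rule, $\sum_j\omega_jw_j=0$.

The rounding errors in $U^*$ and in $\bar x_j$ have norm at most $n$, so
\[
\|2^{-2\nu-1}w_j-Wx_j\|\le2^{-\nu}(n2^{b+1}+n+n^2+1)\le5n^22^{b-\nu}\le2^{-b-1}.
\]
Let $a=W^\top c$ witness validity, so that $\|c\|\le2^b$. Then $\tau_j=2^{-2\nu-1}y_j(c\cdot w_j)$ is within $1/2$ of $y_j(a\cdot x_j)$, and hence lies in $[1/2,3\Lambda/2]$. Moreover $\sum_j(y_j\omega_j)\tau_j=0$. It follows that the total magnitudes of the positive and of the negative numbers $y_j\omega_j$ differ by a factor of at most $3\Lambda$. Each total is therefore at least $\|\omega\|_1/(3\Lambda+1)\ge\|\omega\|/(4\Lambda)$, and each has at most $k+1$ terms.
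\end{proof}

Next we express this conclusion by one polynomial inequality, of degree only logarithmic in $\Lambda$. For positive integers $L$ and $g$, consider Newman's product
\[
p(v,\rho)=\prod_{l=0}^{L}(\rho+2^lv)^{2g}.
\]
It is nonnegative, and $p(v,-\rho)=p(-v,\rho)$. For $\rho>0$ and $v\ge0$,
\begin{equation}\label{eq:newman}
p(-v,\rho)\le p(v,\rho),\qquad\text{and}\qquad
p(-v,\rho)\le9^{-g}p(v,\rho)\ \text{ if }\ 2^{-L}\rho\le v\le\rho.
\end{equation}
The first inequality holds factor by factor. For the second, some $l\le L$ has $2^lv\in[\rho/2,\rho]$, and for this $l$ we have $|\rho-2^lv|\le(\rho+2^lv)/3$.

The following is the main lemma. Its first part holds identically, and will make every $\Omega$ restrictive. Its second part supplies the cuts.

\begin{lemma}\label{lem:main}
There are $N=n^{O(k^3\log(k\Lambda))}$, $B=\poly(N,b)$, and vectors $f(X,y)\in\Z^N$, computable in time $\poly(N,B)$ without knowledge of $V$, such that:
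\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\sum_{y\in\{\pm1\}^{k+1}}f(X,y)=0$ for every $X$;
\item[(b)] a single vector $\Omega^*\in\Z^N$ satisfies $\Omega^*\cdot f(X,y)>0$ for every valid $(X,y)$.
\end{enumerate}
All entries of $f(X,y)$ and $\Omega^*$ have magnitude at most $2^B$.
\end{lemma}
\begin{proof}
Take $g=k$ and $L=\lceil\log(4\Lambda(k+1))\rceil$. With $\rho=\|\omega\|$, define
\[
G_y(\omega)=\prod_{j=0}^kp(y_j\omega_j,\rho)+\prod_{j=0}^kp(-y_j\omega_j,\rho),\qquad
F_y=\sum_{y'\in\{\pm1\}^{k+1}}G_{y'}-2^{k+1}G_y .
\]
Changing the sign of $\rho$ exchanges the two products, so only even powers of $\rho$ occur in $G_y$. Thus $F_y$ is an integer polynomial in $\omega$ of degree at most $D=2k(L+1)(k+1)$. Clearly $\sum_yF_y=0$.

Suppose $(X,y)$ is valid and $\omega=\omega(U^*;X)$. Put $\Pi=\prod_jp(|\omega_j|,\rho)>0$. By Lemma~\ref{lem:dep}, each of the two products in $G_y$ has an argument in $[-\rho,-2^{-L}\rho]$. So (\ref{eq:newman}) gives $G_y(\omega)\le2\cdot9^{-k}\Pi$. On the other hand, a sign pattern that agrees with $\omega$ contributes at least $\Pi$ to $\sum_{y'}G_{y'}(\omega)$, and so does its negation. Hence
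\[
F_y(\omega)\ge2\Pi\,(1-2^{k+1}9^{-k})>0 .
\]

Now regard $F_y(\omega(U;X))$ as a polynomial in the entries of $U$. Each $\omega_j$ is affine in each row of $U$, so this polynomial has degree at most $D$ in each row. There are $N\le(n+1)^{kD}$ monomials of that form. Let $f(X,y)$ be the vector of coefficients, and let $\Omega^*$ be the vector of values of the monomials at $U^*$. This gives (a) and (b). All these integers have $\poly(k,D,b,\log n)$ bits, and $f(X,y)$ is found by expanding the products.
\end{proof}

Real samples contain examples of very small score. We cannot recognize them, and a single false cut could ruin the ellipsoid method. We deal with this by summing \emph{bags} of examples that have the same label. Scores add within such a bag, so a minority of small scores does no harm. The probability of a bad bag falls exponentially with its size, while $N$ does not depend on that size.

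Fix an integer $t\ge1$ and let $d=(k+1)(2t-1)$. Given a sequence of $d$ points, split it into $k+1$ consecutive bags of $2t-1$ points. Let $x_j$ be $1/t$ times the sum of bag $j$, and let $X=(x_0,\dots,x_k)$. Note that $\|x_j\|\le2^{b+1}$. By Lemma~\ref{lem:main}(a), for any $\Omega$ some $y$ satisfies $\Omega\cdot f(X,y)\le0$. Take the lexicographically first such $y$. The labeling that gives every point of bag $j$ the label $y_j$ is the \emph{forbidden} labeling of the $d$ points.

For a sequence $S$ of $u\ge d$ points, call a labeling \emph{allowed} if no subsequence of length $d$ receives its forbidden labeling. Let $\A_\Omega(S)$ be the set of allowed labelings. Call a sample from problem $i$ \emph{clean} if the scores of any $2t-1$ of its points have sum in $[t,\Lambda t]$.

\begin{lemma}\label{lem:list}
For every $\Omega$ maintained as in Lemma~\ref{lem:ell}, the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
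\item[(a)] $|\A_\Omega(S)|\le(eu/d)^d$, and $\A_\Omega(S)$ can be listed in time $\poly((eu/d)^d,N,B)$.
\item[(b)] From a clean labeled sample whose labeling is not allowed, a cut for $\Omega$ can be found in the same time.
\item[(c)] Let $u=\kappa t$. If the problems are $(R,\eta)$-regular with $\eta\le1/(6\kappa)$, and $\Lambda\ge R(2\ln\kappa+5)$, then a random sample of size $u$ is clean with probability at least $1-2^{1-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No $d$ positions are shattered, which gives the size bound for $S$ and for each of its prefixes. A prefix of an allowed labeling is allowed. So we can build the list one point at a time, checking each extension against at most $\binom ud\le(eu/d)^d$ forbidden labelings.

(b) Find a subsequence that carries its forbidden labeling, and let $(X,y)$ be the associated pair. All points of bag $j$ have true label $y_j$, so $y_j(a_i\cdot x_j)$ is $1/t$ times the sum of their scores. Thus $(X,y)$ is valid, and $\Omega\cdot f(X,y)\le0<\Omega^*\cdot f(X,y)$.

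(c) A sum can be less than $t$ only if at least $t$ points have score less than $1$. This has probability at most $\binom ut\eta^t\le(e\kappa\eta)^t\le2^{-t}$. By Markov's inequality, a given set of $2t-1$ scores has sum above $\Lambda t$ with probability at most $e^{2t-\Lambda t/R}$. There are at most $(e\kappa)^{2t}$ such sets, and $(e\kappa)^{2t}e^{2t-\Lambda t/R}\le e^{-t}$.
\end{proof}

To turn the list into a hypothesis, we use the halving algorithm~\cite{Littlestone}. Given a labeled sample $S$ of size $u$ and a position $J$, define $h_{S,J}(x)$ as follows. Replace the $J$th point of $S$ by $x$. Among the allowed labelings of the new sequence that agree with the first $J-1$ labels of $S$, return the majority label at position $J$. Return $+1$ if there is a tie or no such labeling.

\begin{lemma}\label{lem:halving}
Let $\theta$ be the probability that the true labeling of a random sample of size $u$ is not allowed. For a random $S$ and a uniform $J$, we have $\E\,\err(h_{S,J})\le\theta+(d/u)\log(eu/d)$.
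\end{lemma}
\begin{proof}
The hypothesis $h_{S,J}$ does not depend on the $J$th example, so that example can serve as the test point. The expected error is thus the expected fraction of positions $J$ at which $h_{S,J}$ mislabels the $J$th example. Each such position at least halves the number of allowed labelings that agree with the labels so far. If the true labeling is allowed, this happens at most $\log|\A_\Omega(S)|$ times.
\end{proof}

Algorithm~\ref{alg} comes in two variants. Variant~I uses labeled data only. Its hypotheses are described by $\tO(k/\epsilon)$ examples together with the representation in force at the time. Variant~II also uses $\tO(n/\epsilon)$ unlabeled examples per problem, and its hypotheses are halfspaces. In both, the learner carries only the ellipsoid of Lemma~\ref{lem:ell} from one problem to the next.

For a sufficiently large constant $C$, set
\[
\kappa=\lceil C(k/\epsilon)\log(2/\epsilon)\rceil\ \text{ in Variant I},\qquad
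\kappa=\lceil C(n/\epsilon)\log(2/\epsilon)\rceil\ \text{ in Variant II}.
\]
Let $\Lambda=R(2\ln\kappa+5)$. This determines $N$ and $B$ in Lemma~\ref{lem:main}, and then $M$ in Lemma~\ref{lem:ell}. Finally put
\[
K=\min(m,M+1),\quad r=\Big\lceil\log\frac{6m}\delta\Big\rceil,\quad
r'=\Big\lceil\frac{16}\epsilon\ln\frac{4K}\delta\Big\rceil,\quad
t=\Big\lceil\log\frac{8Kr'}\delta\Big\rceil,\quad u=\kappa t .
\]

\begin{algorithm}
{\bf Input}: $n,m,k,R,b,\epsilon,\delta$, and access to examples of the current problem.

Initialize $\Omega$ as in Lemma~\ref{lem:ell}. For $i=1$ to $m$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw $r$ samples of size $u$ and form a list $H$ of candidates.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(I)] The samples are labeled. For each sample $S$, add $h_{S,J}$ for a random $J$.
\item[(II)] The samples are unlabeled. For each sample $S$, and each labeling in $\A_\Omega(S)$ that some halfspace realizes, add one such halfspace.
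\end{itemize}
\item Draw $O(\log((|H|+2)m/\delta)/\epsilon)$ labeled examples. If some $h\in H$ errs on at most an $\epsilon/2$ fraction of them, output $h_i=h$ and go to the next problem.
\item Otherwise:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] Output a halfspace $h_i$ consistent with $\tO(n/\epsilon)$ fresh labeled examples.
\item[(b)] Draw $r'$ fresh labeled samples of size $u$. If the labeling of one of them is not allowed, update $\Omega$ with the vector that Lemma~\ref{lem:list}(b) computes from it.
\end{itemize}
\end{enumerate}
\caption{Life-long learning of halfspaces by forbidden labelings\label{alg}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume that the targets lie in a $k$-dimensional subspace, and that the problems are $(R,\eta)$-regular with precision $b$, where $\eta\le1/(6\kappa)$. With probability at least $1-\delta$, Algorithm~\ref{alg} learns every problem to error $\epsilon$ and reaches Step~3 on at most
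\[
M=n^{O(k^3\log(kR\log\kappa))}\,\poly(b)
\]
problems. It uses $\tO(k/\epsilon)$ labeled examples on each of the other problems, and $\tO(km/\epsilon+nM/\epsilon^2)$ in total. It keeps $\poly(M)$ bits between problems, and its time per problem is $(M/\epsilon\delta)^{O(k\log\kappa)}\,\poly(\log m)$.
\end{theorem}
\begin{proof}
Consider problem $i$, condition on the past, and let $\theta$ be as in Lemma~\ref{lem:halving} for the current $\Omega$. We first show that if $\theta\le\epsilon/16$, then each sample in Step~1 yields a candidate of error at most $\epsilon/4$ with probability at least $1/2$.

In Variant~I we have $d/u\le4k/\kappa$, so $(d/u)\log(eu/d)\le\epsilon/16$ by the choice of $C$. Lemma~\ref{lem:halving} bounds the expected error by $\epsilon/8$, and Markov's inequality gives the claim. In Variant~II the true labeling is allowed with probability at least $15/16$. Since $u\ge\kappa$, with probability at least $3/4$ every halfspace consistent with the true labeling has error at most $\epsilon/4$. This again gives the claim.

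Each of the following statements therefore fails with probability at most $\delta/(6m)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(1)] If $\theta\le\epsilon/16$, then $H$ contains a candidate of error at most $\epsilon/4$ (by the choice of $r$).
\item[(2)] In Step~2, all candidates of error at most $\epsilon/4$ pass, and all candidates of error above $\epsilon$ fail (by Chernoff bounds).
\item[(3)] If Step~3(a) is executed, its output has error at most $\epsilon$.
\end{enumerate}
With probability at least $1-\delta/2$ these statements hold for all $i$. In that case every hypothesis has error at most $\epsilon$, and Step~3 is reached only when $\theta>\epsilon/16$.

Now consider the first $K$ executions of Step~3(b). By Lemma~\ref{lem:list}(c), all their samples are clean except with probability $Kr'2^{1-t}\le\delta/4$. The probability that one of them has $\theta>\epsilon/16$ and yet sees only allowed labelings is at most $K(1-\epsilon/16)^{r'}\le\delta/4$. Outside all these failure events, each of the first $K$ executions produces a cut, by Lemma~\ref{lem:list}(b). If there were more than $M$ executions, then $K=M+1$ and we would have $M+1$ cuts, contradicting Lemma~\ref{lem:ell}.

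It remains to count resources. We have $t=O(\log(2K/\epsilon\delta))$ and $(eu/d)^d=\kappa^{O(kt)}$. Since $K\le m$, Step~1 uses $ru=\tO(k/\epsilon)$ labels in Variant~I and none in Variant~II. Step~2 uses $\tO(k/\epsilon)$ labels, because $|H|\le r\kappa^{O(kt)}$. Step~3 uses $\tO(n/\epsilon^2)$. Since $K\le M+1$, we have $\kappa^{O(kt)}=(M/\epsilon\delta)^{O(k\log\kappa)}$. The bounds on time and memory now follow from Lemmas~\ref{lem:ell} and~\ref{lem:list}.
\end{proof}

The proof allows each problem to be chosen after the learner's earlier outputs have been seen, as long as $V$ stays fixed.

\begin{note}
The $\tO$ hides powers of $\log m$, which matter when $m$ is as large as $M$. They disappear if all scores lie in $[1,R]$ and we ask only for small average error. Take $t=1$ and $\Lambda=2R$, so that every sample is clean. From each problem draw one labeled sample $S$ of size $O((k/\epsilon)\log(2/\epsilon))$, output $h_{S,J}$, and update $\Omega$ if the labeling of $S$ is not allowed. There are at most $M$ updates, so the values of $\theta$ sum to at most $M$ in expectation. By Lemma~\ref{lem:halving}, the expected average error is at most $\epsilon+M/m$.
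\end{note}

\subsection{Applications}\label{se:app}

Throughout this subsection $\eta=1/(6\kappa)$. Up to logarithms this is $\epsilon/k$ in Variant~I and $\epsilon/n$ in Variant~II.

\begin{corollary}\label{cor:margin}
Let the $D_i$ be arbitrary, and let $\gamma\in(0,1/2]$ satisfy
\[
\Pr_{x\sim D_i}\big[\,|a_i\cdot x|<\gamma\|a_i\|\|x\|\,\big]\le\eta\qquad\text{for all }i.
\]
Then Theorem~\ref{thm:main} holds with $M=n^{O(k^3\log(\kappa/\gamma))}$, and the time per problem is
\[
\exp\big(\poly(k,\log(n/\gamma\epsilon\delta))\big)\,\poly(\log m).
\]
\end{corollary}
\begin{proof}
Scale each example to length $1$, which preserves its label, and each target to length $1/\gamma$. The problems are then $(1/\gamma,\eta)$-regular with precision $\lceil\log(1/\gamma)\rceil$.
\end{proof}

For halfspaces on the Boolean cube with integer weights bounded by $\poly(n)$, we may take $\gamma=1/\poly(n)$ under every distribution.

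For smoothed distributions we need no condition on the targets. Suppose that $x$ is drawn from an arbitrary distribution on the unit ball, perturbed by $N(0,\zeta^2I)$ with $\zeta\le1$, and then labeled. For a unit vector $a$, each of the events $|a\cdot x|<\zeta\eta/2$ and $\|x\|^2>2(n+1)/\eta$ has probability at most $\eta/2$. So we may take $\gamma=1/\poly(n/\zeta\epsilon)$.

Definition~\ref{def:reg} is invariant under linear changes of coordinates, apart from the precision. It therefore also handles very badly conditioned data.

\begin{corollary}\label{cor:lc}
Let each $D_i$ be log-concave with mean zero and its own unknown, possibly singular, covariance. Assume that $\E\|x\|^2\le1$ and $\E(a_i\cdot x)^2\ge4^{-b}\|a_i\|^2$. Then Theorem~\ref{thm:main} holds for Variant~I with $M=n^{O(k^3\log(2k/\epsilon))}\poly(b)$. For fixed $k$ and $\epsilon$, the running time is polynomial in $n,m,b$ and $1/\delta$.
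\end{corollary}
\begin{proof}
A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr[|Z|>v]\le e^{1-v}$~\cite{LV}. Hence $\Pr[|Z|<\eta/4]\le\eta/2$ and $\E\,e^{|Z|/3}\le\frac32e^{1/3}<e$. Scale $a_i$ so that $a_i\cdot x$ has standard deviation $4/\eta$. Shorten every example longer than $\sqrt{2/\eta}$ to that length. This affects at most an $\eta/2$ fraction of the examples and only lowers scores. The problems are now $(12/\eta,\eta)$-regular with precision $b+O(\log(1/\eta))$.
\end{proof}

\subsection{Several layers of nonlinear metafeatures}\label{se:relu}

Now let the problems share an unknown network of width $k$ and constant depth $h$,
\[
\psi(x)=\relu(W_h\,\relu(\cdots\relu(W_1x)\cdots))\in\R^k .
\]
We normalize so that $\|x\|\le1$, the rows of $W_1$ have Euclidean norm at most $1$, and the rows of the other matrices have $\ell_1$ norm at most $1$. Problem $i$ has an output layer $c_i$ with $\|c_i\|_1\le1$, and its examples satisfy $y\,(c_i\cdot\psi(x))\ge\gamma$. The distributions are otherwise arbitrary.

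\begin{corollary}\label{cor:relu}
There is a streaming algorithm that, with probability at least $1-\delta$, learns all these problems to error $\epsilon$ from $\tO(km/\epsilon+T)$ labeled examples. Its time per problem is $T\,\poly(\log m)$, where $T=\exp(\poly(k,\log(n/\gamma\epsilon\delta)))$.
\end{corollary}
\begin{proof}
Use Newman's product with $L=g=\lceil\log(2h/\gamma)\rceil$. It has degree $\Delta=2g(L+1)$. Put $q(v,\rho)=p(v,\rho)+p(-v,\rho)$, and replace each $\relu(v)$ by $v\,p(v,1)/q(v,1)$. This function has magnitude at most $|v|$, so all values in the network stay in $[-1,1]$. On that interval it differs from $\relu(v)$ by $|v|\,p(-|v|,1)/q(v,1)$, which by (\ref{eq:newman}) is at most $\max(2^{-L},9^{-g})\le\gamma/(2h)$. Errors add across layers, so each output of the new network $\tilde\psi$ is within $\gamma/2$ of the corresponding output of $\psi$.

We write each layer as $(P_1,\dots,P_k)/Q$ with polynomials $P_j$ and $Q\ge1$, starting from $P=W_1x$ and $Q=1$. Applying the activation replaces these by
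\[
Q'=Q\prod_jq(P_j,Q)\ge1,\qquad P_j'=P_j\,p(P_j,Q)\prod_{j'\ne j}q(P_{j'},Q).
\]
This multiplies the degree by at most $k\Delta+1$. If the coefficients of each polynomial had $\ell_1$ norm at most $A$, they now have norm at most $2^kA(2^{L+1}A)^{k\Delta}$. The later linear layers increase neither quantity. So $\tilde\psi=P/Q$, where the degrees are at most $E$ and the coefficient norms are at most $2^E$, for some $E=\poly(k,\log(n/\gamma))$.

Map $x$ to its vector of monomials of degree at most $E$, and take $(2/\gamma)\,c_i\cdot P$ as the target of problem $i$. These targets are linear in the monomials, and they lie in the span of $P_1,\dots,P_k$. They give the correct labels, with scores in $[1,2^{E+1}/\gamma]$. Now apply Variant~I in dimension at most $(n+1)^E$, with $\eta=0$, $R=2^{E+1}/\gamma$ and $b=O(E\log n+\log(1/\gamma))$.
\end{proof}

\section{Hardness of Life-long Learning}\label{se:hard}

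We now show that the exponent in Theorem~\ref{thm:main} must grow with $k$. Auxiliary symbols are defined afresh in this section. An LWE sample~\cite{Regev} with secret $\xi\in\Z_q^\lambda$ is a pair $(z,\ z\cdot\xi+\beta\bmod q)$, where $z\in\Z_q^\lambda$ is uniform and $\beta$ is independent integer noise.

\begin{assumption}[$\mathrm{LWE}_\alpha$]
There are an efficiently computable modulus $8\le q\le\poly(\lambda)$ and a noise distribution with $\Pr[|\beta|\ge q/8]\le2^{-\lambda}$ for which the following holds. No randomized algorithm running in time $2^{\lambda^\alpha}$ distinguishes independent LWE samples with a common uniform secret from uniform pairs, with advantage $1/2$ for all large $\lambda$.
\end{assumption}

For standard parameters, such as $q=\lambda^2$ and Gaussian noise of width $2\sqrt\lambda$, the best known attacks take time exponential in $\lambda$. Assumptions of this kind underlie the lower bounds of~\cite{DKMR,Tiegel,Vardi}. We need it for one value $\alpha>1/2$.

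To encrypt $y\in\{\pm1\}$, take a sample and add $\lfloor q/2\rfloor$ to its last entry if $y=-1$. Write the result as $Z=(z,z_0)$. Let $\dec(v)=+1$ if $v$ is at distance less than $q/4$ from a multiple of $q$, and $\dec(v)=-1$ otherwise. Then $y=\dec(z_0-z\cdot\xi)$ whenever $|\beta|<q/8$.

Each hard problem will consist of $s$ ciphertexts labeled by their plaintexts. One metafeature decrypts nearly all of them. The remaining metafeatures vanish wherever the first is guaranteed to work, and each problem uses them to correct its own few errors.

Let $\chi(Z)\in\{0,1\}^{N_0}$, with $N_0=1+(\lambda+1)q$, consist of a constant $1$ followed by the indicator vectors of the entries of $Z$. For an integer $1\le w\le\lambda$, put
\[
\ell=\lceil\log q\rceil,\qquad D=2w\ell+1,\qquad N=N_0^D,\qquad\phi(Z)=\chi(Z)^{\otimes D}\in\{0,1\}^N .
\]

\begin{lemma}\label{lem:PQ}
For every secret $\xi$ there are $P,Q\in\R^N$, of $\ell_1$ norm at most $N^3$, such that:
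\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $P\cdot\phi(Z)$ is an integer that depends only on $z$, and for uniform $z$ it is nonzero with probability at most $2\ell e^{-2w^2/\lambda}$;
\item[(b)] if $P\cdot\phi(Z)=0$, then $Q\cdot\phi(Z)=\dec(z_0-z\cdot\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le h<\ell$, let $S_h$ count the indices $l\in\{1,\dots,\lambda\}$ for which bit $h$ of $(z_l\xi_l\bmod q)$ equals $1$. Then $S_h$ is linear in $\chi(Z)$, it is a sum of $\lambda$ independent bits, and $z\cdot\xi\equiv\sum_h2^hS_h\pmod q$. Let $I_h$ be the set of integers within distance $w$ of $\E S_h$. Define
\begin{align*}
P&=\sum_h\prod_{j\in I_h}(S_h-j)^2,\\
Q&=\sum_{v\in\Z_q}\ \sum_{(j_h)\in\prod_hI_h}\dec\Big(v-\sum_h2^hj_h\Big)\,\mathbf 1[z_0=v]\prod_h\prod_{j\in I_h\setminus\{j_h\}}\frac{S_h-j}{j_h-j}.
\end{align*}
Since $\ell\ge3$, both have degree at most $D$ in $\chi(Z)$, so both are linear forms in $\phi(Z)$. The first vanishes exactly when $S_h\in I_h$ for all $h$. Thus (a) follows from Hoeffding's inequality, and (b) from Lagrange interpolation. The coefficients of each factor $S_h-j$ have $\ell_1$ norm at most $2N_0$. So the two norms are at most $\ell(2N_0)^D$ and $q(2w+1)^\ell(2N_0)^D$, and both of these are at most $N^3$.
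\end{proof}

To address the errors individually, we attach a public tag to each of the $s$ positions.

\begin{lemma}\label{lem:tags}
Let $s\ge2$ be a power of $2$ and let $r\ge1$. There are explicit vectors $v_1,\dots,v_s$ such that, for any set $I$ of at most $r$ indices and any reals $(\tau_j)_{j\in I}$, some $c$ satisfies $c\cdot v_j=\tau_j$ for all $j\in I$ and $\|c\|_1\le\Gamma\max_j|\tau_j|$. We may take either (i) $v_j\in\{1,\dots,s^r\}^r$ and $\Gamma=r(s+1)^r$, or (ii) Boolean vectors of dimension at most $(2r\log s)^2$ and $\Gamma=r$.
\end{lemma}
\begin{proof}
For (i), take $v_j=(1,j,\dots,j^{r-1})$ and interpolate. For (ii) we use the code of Kautz and Singleton~\cite{KSin}. Choose a prime $p$ with $r\log s<p\le2r\log s$. Let $v_j\in\{0,1\}^{p^2}$ indicate the graph of the polynomial over $\mathbb F_p$ whose coefficients are the $\log s$ binary digits of $j-1$. Two such graphs share fewer than $\log s$ points. So each $v_j$ with $j\in I$ has a $1$ in a coordinate where the other members of $I$ have $0$. Set that coordinate of $c$ to $\tau_j$, and set all remaining coordinates to $0$.
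\end{proof}

In the next theorem the learner knows every $D_i$ and may request examples from the problems in any order. It may output any hypotheses that can be evaluated within its time bound.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{LWE}_\alpha$ for some $\alpha\in(1/2,1)$, and fix rationals $\sigma\in(0,1)$ and $\mu$ with $1<\mu<\alpha(2-\sigma)$. Put
\[
s=2^{\lceil\log^\sigma n\rceil},\qquad r=\lceil\log^{\mu-\sigma}n\rceil,\qquad m=s^r=2^{\Theta(\log^\mu n)}.
\]
No learner that runs in time $\poly(m)$ and sees at most $sm/20$ labels achieves $\frac1m\sum_i\err(h_i)\le1/20$ with probability $2/3$ for all large $n$. This holds for each of the following classes of instances, whose targets lie in a $k$-dimensional subspace:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $k=r+1$, all scores equal $1$, and the precision is $O(\log m)$;
\item[(b)] $k=r+1$, and each $D_i$ is a centered Gaussian as in Corollary~\ref{cor:lc}, with $b=O(\log m)$;
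\item[(c)] $k=O(\log^2m)$, and all examples lie in $\{0,1\}^n$ and have margin at least $1/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We turn such a learner into a distinguisher. Choose $\mu'$ with $\mu<\mu'<\alpha(2-\sigma)$ and $\alpha/\mu'$ rational. Given $\lambda$, let $\log n=\lceil\lambda^{\alpha/\mu'}\rceil$ and $w=\lceil\sqrt{2\lambda\ln s}\,\rceil$. Then $n\le m=2^{o(\lambda^\alpha)}$. For large $\lambda$ we have $w\le\lambda$, and the probability in Lemma~\ref{lem:PQ}(a) is at most $s^{-2}$. Since $\mu'/\alpha+\sigma<2$, we also have
\[
\log N=O\big(\sqrt{\lambda\log s}\,\log^2\lambda\big)=o(\log n).
\]

\emph{The distinguisher.} Draw a uniform matrix $Y\in\{\pm1\}^{m\times s}$, and use one input sample to encrypt each entry $Y_{ij}$ as $Z_{ij}$. Take the tags of Lemma~\ref{lem:tags}(i) in cases (a) and (b), and those of (ii) in case (c). Let $k-1$ be their dimension. Put
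\[
x_{ij}=\phi(Z_{ij})\otimes(1,v_j)\in\R^{Nk},
\]
padded with zeros to dimension $n$. In cases (a) and (c), an example of problem $i$ is $(x_{ij},Y_{ij})$ for a uniform $j$. In case (b) it is $\sum_jg_jx_{ij}$, with label $\sign(\sum_jg_jY_{ij})$, where $g\sim N(0,I_s)$; we rescale these examples so that $\E\|x\|^2\le1$. Gaussians are generated to the precision the learner reads, with negligible statistical error.

The distinguisher runs the learner, enforcing its limits on time and labels. It then estimates the average error on $m$ fresh examples from random problems, and accepts if the estimate is at most $3/40$. This takes time $\poly(m)=2^{o(\lambda^\alpha)}$.

\emph{LWE samples.} All ciphertexts decrypt correctly except with probability $ms2^{-\lambda}$. Let $I_i=\{j:P\cdot\phi(Z_{ij})\ne0\}$. Given the secret, the events $j\in I_i$ are independent. So the probability that some $I_i$ has more than $r$ elements is at most
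\[
m\binom s{r+1}s^{-2(r+1)}\le1/s .
\]
Assume that neither failure occurs. By Lemma~\ref{lem:tags} we can choose $c_i$ with
\[
c_i\cdot v_j=\frac{Y_{ij}-Q\cdot\phi(Z_{ij})}{P\cdot\phi(Z_{ij})}\qquad\text{for all }j\in I_i,
\]
taking $c_i=0$ if $I_i$ is empty. Let $a_i=Q\otimes(1,0)+P\otimes(0,c_i)$. These vectors lie in a common subspace of dimension at most $k$. For every $j$,
\[
a_i\cdot x_{ij}=Q\cdot\phi(Z_{ij})+\big(P\cdot\phi(Z_{ij})\big)(c_i\cdot v_j)=Y_{ij}.
\]
For $j\in I_i$ this is the choice of $c_i$, and for other $j$ it is Lemma~\ref{lem:PQ}(b). Because the equality is exact, $a_i$ also gives the correct labels in case (b).

Furthermore $\|a_i\|\le3\Gamma N^6$. This gives precision $O(\log m)$ in cases (a) and (b). In case (c) it gives margin at least $1/(3rN^6\sqrt{Nk})=n^{-o(1)}$. So the instance belongs to the stated class, and the distinguisher accepts with probability at least $2/3-o(1)$.

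\emph{Uniform samples.} Now $Y$ is independent of the ciphertexts. Fix the ciphertexts, the learner's coins, and the indices or Gaussians used to generate its examples. The run is then a binary decision tree of depth at most $sm/20$ over the labels, so it has at most $2^{sm/20}$ possible outputs.

Suppose one output has average error at most $1/10$ under both $Y$ and $Y'$. Then these two matrices give different labels to a random example with probability at most $1/5$. In cases (a) and (c), this probability is their relative Hamming distance. In case (b), two rows at angle $\vartheta$ give different labels with probability $\vartheta/\pi$, and their relative Hamming distance is $\sin^2(\vartheta/2)\le\vartheta/2$. In every case, $Y$ and $Y'$ differ in at most a fraction $\pi/10<1/3$ of their entries.

By Hoeffding's inequality, each output therefore has average error at most $1/10$ for at most an $e^{-sm/18}$ fraction of the matrices $Y$. The probability that the learner achieves such an error is at most $2^{sm/20}e^{-sm/18}=o(1)$. So the distinguisher accepts with probability $o(1)$, contradicting $\mathrm{LWE}_\alpha$.
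\end{proof}

Since $m\ge n$, a learner with unlimited time needs only $O(k)$ examples per problem on these instances~\cite{ABB}. The obstacle is thus computational.

Consider a learner whose total number of labels is a one-time overhead plus $\poly(k,\log n,\log m)$ per problem. By Theorem~\ref{thm:hard}, its overhead or its time per problem must exceed $2^{\log^\mu n}$ for infinitely many $n$. In cases (a) and (b) this quantity is $n^{k^{\Omega(1)}}$, while Theorem~\ref{thm:main} and Corollary~\ref{cor:lc} give $n^{k^{O(1)}}$. If $\mathrm{LWE}_\alpha$ holds for every $\alpha<1$, we may take $\mu$ arbitrarily close to $2$. Alternatively we may take $\sigma$ arbitrarily close to $1$, so that polynomial-time learners need $\Omega(2^{\log^\sigma n})$ labels per problem for every $\sigma<1$.

\section{Discussion and Open Problems}

A streaming learner can reach $\tO(k/\epsilon)$ examples per problem with no relation between error and angle, and without recovering the shared representation. Under subexponential LWE, what is lost along with that relation is polynomial complexity in $n$ and $k$ together.

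Three gaps remain. First, our exponent contains $\log(1/\gamma)$, so we do not improve on exhaustive search when much of a distribution has exponentially small margin. Removing this dependence seems related to learning an intersection of two halfspaces without a margin, for which the best running time we know of is $2^{O(\sqrt n)}$~\cite{APS,Lu}. Second, our lower bound needs $k$ to grow, and we do not know whether polynomial time is possible for fixed $k$ and inverse polynomial margin. Third, the lower bound stops short of $n^{\Omega(1)}$ examples per problem. It would be interesting to know whether a polynomial-time learner can always manage with $\poly(k)\,n^{0.99}$.

\end{document}
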